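# A Short Proof of Weismantel's Description of a 0/1 Knapsack Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a 0/1 knapsack problem with integer capacity $b$ in which every weight is either 1 or an integer in $(b/3,b/2]$. Weismantel found a complete linear description of the associated polytope. We give a short, self-contained proof of his theorem, including the validity of the inequalities. We uncross a convex combination of feasible solutions until its pairs of heavy items are nested, and then read off a tight inequality from these pairs. With a larger family of inequalities, the same argument describes every knapsack polytope with integer weights in $[1,b]$ for which no three items of weight greater than 1 fit together.

**Keywords:** complete description, facets, knapsack polytope, uncrossing

## 1 Introduction and Notation

Many facets of the 0/1 knapsack polytope are known, beginning with those derived from minimal covers ([B75], [HJP75], [W75]) and from $(1,k)$-configurations ([P80]). Explicit complete descriptions are available only for special weights; see the survey [H+20]. Examples are instances with two distinct weights ([We96]) and instances in which the lightest items have equal weight and all others exceed half the capacity ([BJ25]).

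Weismantel [We94] treated two cases with arbitrarily many items of weight 1. The remaining weights lie in $(b/2,b]$ for the polytope $P^1$, and in $(b/3,b/2]$ for the polytope $P^2$. His main result, Theorem 2.5 of [We94], describes $P^2$ by the obvious constraints and three families of inequalities, one of which is defined recursively. His proof verifies validity by cases. It then determines the coefficients of an unknown facet through several further levels of cases and an iteration. We know of no other proof. All comparisons and statement numbers refer to the preprint version of [We94].

The proof given here does not determine the coefficients of the unknown facet. It uses only that they are nonnegative, and which items of weight 1 have a positive one. An exchange argument writes any point of the polytope as a convex combination of solutions whose pairs of heavy items are nested. These pairs supply the parameters of a tight inequality. A single estimate, formula (2) below, gives both validity and tightness for all three families.

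The inequalities are Weismantel's, and so is the idea of starting from the support of a facet on the items of weight 1. Proving completeness by placing each facet in a listed hyperplane is a standard method, used in [We94] and, for matchings, in [Lo79]. Uncrossing with a potential function is also standard (see [S03]), and pairing light items with heavy ones is the idea behind the rearrangement inequality [HLP34]. De Loera, Sturmfels and Thomas [DST95] use exchanges between two disjoint pairs to triangulate the second hypersimplex. Their exchanges lead to crossing pairs, while ours lead to nested pairs.

Section 2 puts the three families into one form, proves their validity and states the theorem. Section 3 proves completeness. Section 4 extends the result to more general weights. The Appendix translates our parameters into those of [We94].

### Notation

The capacity $b$ is a positive integer, and each item $i\in N$ has an integer weight $w_i\in[1,b]$. The knapsack polytope $P$ is the convex hull of the vectors $x\in\{0,1\}^N$ that satisfy the *knapsack inequality* $\sum_{i\in N} w_ix_i\le b$. It is full-dimensional. Let $N_1$ be the set of items of weight 1, and call the items of $H=N\setminus N_1$ *heavy*. We write $P^1$ for $P$ if all heavy weights lie in $(b/2,b]$, and $P^2$ if they lie in $(b/3,b/2]$. We put $x(S)=\sum_{i\in S}x_i$ and $z^+=\max\{z,0\}$.

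In every instance considered here, no three heavy items fit together. We introduce two *dummies* $1,2$ of weight 0, which have no variables, and number the heavy items $3,\dots,n$ so that
$$0=w_1=w_2<w_3\le\dots\le w_n .$$
A *pair* is $(i,j)$ with $1\le i<j\le n$, and its weight is $w_i+w_j$. A *packing* consists of a pair $(i,j)$ and a set $U\subseteq N_1$ with $w_i+w_j+|U|\le b$. The incidence vectors of packings are exactly the 0/1 points of $P$.

Whenever a set $T\subseteq N_1$ is fixed, we put $R=b-|T|$. A pair is then *short* if its weight is less than $R$, and *long* if its weight is greater than $R$. The *gap* of a short pair $(i,j)$ is the real interval $[w_i,R-w_j]$. The largest number of items of $T$ that fit next to a pair $(i,j)$ of weight at most $b$ is
$$\min\{|T|,\ b-w_i-w_j\}=|T|-(w_i+w_j-R)^+ . \tag{1}$$

## 2 The Inequalities that Describe $P^2$

In each of Weismantel's inequalities, the coefficient of a heavy item is a function of its weight with slopes 0 and 1. At most one item is an exception. We begin with an instance from [We94].

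**Example 2.1.** Let $b=11$, $|N_1|=4$ and $(w_3,w_4,w_5,w_6)=(4,4,5,5)$. Take $T=N_1$, so that $R=7$. Let $\phi$ be 0 on $[0,3]$, have slope 1 on $[3,5]$, and be 2 on $[5,7]$. The valid inequality
$$x(T)+x_3+2x_4+2x_5+2x_6\le 6$$
has right-hand side $|T|+\phi(R)$. Every heavy item $i$ has coefficient $\phi(w_i)$, except for item 4, which has coefficient $\phi(5)$.

**Definition 2.2.** Let $T\subseteq N_1$ with $R>0$. Choose $k\ge0$ and $s_0,t_0,\dots,s_k,t_k\in\{1,\dots,n\}$, where $s_0$ is a dummy and $w_{s_u}\le w_{t_u}$ for all $u$. We require that the intervals
$$G_u=[w_{s_u},\,R-w_{t_u}],\qquad u=0,\dots,k,$$
have positive length, are disjoint, and are listed from left to right. Put $m=t_k$ and $\tau_0=\max\{w_m,R-w_m\}$, and choose an integer $\tau$ with
$$\tau_0\le\tau\le R-w_{s_k}.$$
Let
$$L=G_0\cup\dots\cup G_k,\qquad Z=L\cup\{z\ge\tau \mid R-z\in L\}.$$
Let $\phi:\mathbb R\to\mathbb R$ be the continuous function with $\phi(0)=0$ that has slope 0 on $Z$ and slope 1 elsewhere. Put $c_m=\phi(\tau)$, and $c_i=\phi(w_i)$ for $i\in\{1,\dots,n\}\setminus\{m\}$. We call
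$$x(T)+\sum_{i\in H}c_ix_i\le |T|+\phi(R)$$
a *reduction inequality* for $T$.

Both dummies have $c_i=0$. Indeed, if $m$ is a dummy, then $G_k=[0,R]$ and $\tau=R$.

The reduction inequalities are exactly the inequalities of Propositions 2.2 and 2.4 of [We94]. This is a change of notation, which the Appendix carries out.

**Proposition 2.3.** For every reduction inequality and all $i,j\in\{1,\dots,n\}$ with $i\ne m$,
$$c_i+c_j-\phi(R)\ \le\ \phi(w_i)-\phi(R-w_j)\ \le\ (w_i+w_j-R)^+ . \tag{2}$$
The first inequality is an equation if $j=m$, or $w_j\ge\tau$, or $\tau=\tau_0$. Moreover, the reduction inequality is valid for $P^2$.

**Proof.** The second inequality holds because $\phi$ has slopes 0 and 1. The first one says that $c_j+\phi(R-w_j)\le\phi(R)$. Put $g(z)=\phi(z)+\phi(R-z)$.

We have $L\subseteq[0,R-w_m]\subseteq[0,\tau]$ and $\tau\ge R/2$. Hence a point $z>\tau$ lies in $Z$ if and only if $R-z$ does. So $g$ is constant on $[\tau,\infty)$, with value $g(R)=\phi(R)$. By symmetry it has the same value on $(-\infty,R-\tau]$.

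In between, $\phi$ has slope 0 on $[R-\tau,R-w_m]\subseteq G_k$ and slope 1 on $[R-w_m,\tau]$. Thus $g$ is convex on $[R-\tau,\tau]$, and so $g\le\phi(R)$ everywhere. If $\tau=\tau_0$, one of these two intervals is a point. Then $g$ is affine on $[R-\tau,\tau]$, and $g=\phi(R)$ everywhere. Taking $z=w_j$ proves the claims for $j\ne m$. For $j=m$ we have $c_m+\phi(R-w_m)=g(\tau)=\phi(R)$.

Finally, let $x$ be the incidence vector of a packing, and name the elements $i,j$ of its pair so that $i\neq m$. By (1) and (2), $x(T)+c_i+c_j\le|T|+\phi(R)$. ∎

**Theorem 2.4** (Weismantel [We94]). The polytope $P^2$ is completely described by the reduction inequalities, the knapsack inequality and
$$x_i\ge0\quad(i\in N),\qquad x_i\le1\quad(i\in H),\qquad x(H)\le2. \tag{3}$$

## 3 Completeness for $P^2$ and $P^1$

Call a set $E$ of pairs *nested* if any two pairs $(i,j),(p,q)\in E$ without a common element satisfy $i<p<q<j$ or $p<i<j<q$.

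**Lemma 3.1.** Every point of $P^2$ is a convex combination of incidence vectors of packings whose pairs form a nested set.

**Proof.** Give a packing with pair $(i,j)$ the cost $i\cdot j$. Among all convex combinations of packings that represent the point, choose one of least average cost.

Suppose that two packings with positive multipliers violate nestedness. Let $i<j<p<q$ be the elements of their pairs, and let $U,U'$ be their sets of items of weight 1. The pairs are either $(i,j),(p,q)$ or $(i,p),(j,q)$. Replace them by $(i,q)$ and $(j,p)$.

Neither new pair is heavier than the old pair containing $q$, so we can add $U\cap U'$ to both. The total weight of the two pairs has not changed. Hence the two remaining capacities are nonnegative integers with sum at least $|U\triangle U'|$, and we can distribute $U\triangle U'$ between them.

This gives two packings whose incidence vectors have the same sum as before. Their total cost is smaller, because $iq+jp<ip+jq<ij+pq$. Moving a small multiplier from the old packings to the new ones contradicts minimality. ∎

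**Lemma 3.2.** Fix $T\subseteq N_1$. Let $E$ be a nested set of pairs in which some short pair contains a dummy. Then some reduction inequality for $T$ satisfies
$$c_i+c_j-\phi(R)=(w_i+w_j-R)^+\qquad\text{for all }(i,j)\in E.$$

**Proof.** *Choice of the intervals.* Let $L$ be the union of the gaps of the short pairs of $E$, and let $G_0,\dots,G_k$ be its components from left to right. Among the short pairs of $E$ with gap in $G_u$, let $s_u$ be the least first element and $t_u$ the least second element. Then $s_u<t_u$ and $G_u=[w_{s_u},R-w_{t_u}]$, and $s_0$ is a dummy. Moreover, $m=t_k$ is the least second element of any short pair of $E$.

*Choice of $\tau$.* A *conflict* consists of a short pair $(s,v)\in E$ and a long pair $(v,t)\in E$. For any conflict,
$$\text{every }(p,q)\in E\text{ that does not contain }v\text{ has }q\ge t. \tag{4}$$
Indeed, if $q<t$, then nestedness with $(v,t)$ gives $v<p<q<t$, and this violates nestedness with $(s,v)$.

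By (4), no pair of $E$ has its second element below $v$. Hence $v=m$, and the gap of $(s,m)$ lies in $G_k$. Since $w_s\le w_m\le w_t$ and $w_s+w_m<R<w_m+w_t$, we obtain
$$\tau_0\le\min\{R-w_s,\,w_t\}\le R-w_{s_k}.$$
Let $\tau$ be the maximum of $\min\{R-w_s,w_t\}$ over all conflicts, and let $\tau=\tau_0$ if there is no conflict. These data define a reduction inequality.

*Equality in (2).* Take a pair of $E$. Name its elements $i,j$ so that $j=m$ if the pair contains $m$, and $i<j$ otherwise. If there is no conflict, then $\tau=\tau_0$. If there is one, then $j=m$ or, by (4), $w_j\ge\tau$. So the first inequality of (2) is an equation by Proposition 2.3. The second is clearly an equation if $w_i+w_j=R$.

If the pair is short, we need $\phi$ to be constant on $[w_i,R-w_j]$. For $i<j$ this interval is the gap of the pair. For $i>j=m$ it lies in $G_k$, because $w_i\ge w_m\ge w_{s_k}$. In both cases it lies in $Z$.

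If the pair is long, we need $\phi$ to have slope 1 on $(R-w_j,w_i)$. It suffices to show that any point $z\in Z$ in this open interval equals $\tau$. By the definition of $Z$, the elements of some short pair of $E$ can be named $p,q$ so that
$$w_p\le z\le R-w_q,\qquad\text{where }p<q\text{ or }z\ge\tau .$$
Then $w_p<w_i$ and $w_q<w_j$, so $p<i$ and $q<j$. Thus the first and second elements of the short pair are smaller than the respective elements of the long pair. As $E$ is nested, the two pairs share an element, so they form a conflict $(s,m),(m,t)$. Our naming gives $j=m$ and $i=t$, and $q<j$ then gives $q=s$ and $p=m$. In particular $p>q$, and therefore
$$\tau\le z\le\min\{R-w_s,\,w_t\}\le\tau. \qquad ∎$$

**Proof of Theorem 2.4.** The listed inequalities are valid, by Proposition 2.3 and because no three heavy items fit. Let $F$ be a facet of $P^2$ induced by $a^{\mathsf T}x\le\alpha$, and let $\bar x$ lie in the relative interior of $F$. It suffices to find a listed inequality with nonzero left-hand side that is tight at $\bar x$, since such an inequality induces $F$.

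If some $a_i<0$, then $x_i=0$ on $F$, because removing an item preserves feasibility. So assume $a\ge0$, and put $T=\{i\in N_1\mid a_i>0\}$.

Suppose first that $T=\emptyset$. The polytope
$$Q=\{y\in[0,1]^H\mid y(H)\le2\}$$
has 0/1 vertices, and any two heavy items fit together. So $a^{\mathsf T}x\le\alpha$ is valid for $Q$. The restriction of $\bar x$ to $H$ therefore lies on the boundary of $Q$, and an inequality of (3) is tight at $\bar x$.

Now let $T\ne\emptyset$. Write $\bar x$ as in Lemma 3.1, with positive multipliers, and let $E$ be the nested set of pairs used. Each packing used maximizes $a^{\mathsf T}x$, so it contains as many items of $T$ as fit next to its pair $(i,j)$. By (1), it satisfies
$$x(T)=|T|-(w_i+w_j-R)^+. \tag{5}$$

If no pair of $E$ is short, then (5) shows that all these packings fill the knapsack, and the knapsack inequality is tight at $\bar x$. If no pair of $E$ contains a dummy, then $\bar x(H)=2$.

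Otherwise a lightest pair of $E$ is short. It also contains a dummy, because pairs with a dummy weigh at most $b/2$ and all other pairs weigh more than $2b/3$. By (5), the reduction inequality of Lemma 3.2 is tight at every packing used. Hence it is tight at $\bar x$. ∎

The description of $P^1$ in [We94] needs only part of this argument.

**Corollary 3.3.** The polytope $P^1$ is completely described by $x\ge0$, $x(H)\le1$, the knapsack inequality and
$$x(T)+\sum_{i\in H}(w_i-b+|T|)^+x_i\le|T|\qquad(T\subseteq N_1,\ |T|<b).$$

**Proof.** The pair of every packing now contains a dummy. So the displayed inequality is valid by (1), and it is tight at every packing that satisfies (5).

Take $\bar x$ and $T$ as in the preceding proof. If $T=\emptyset$, argue as there, with $Q$ replaced by the simplex $\{y\ge0\mid y(H)\le1\}$. Otherwise, all packings in the facet satisfy (5). The displayed inequality is then tight at $\bar x$ if $|T|<b$, and the knapsack inequality is tight if $|T|\ge b$. ∎

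## 4 A Description for More General Weights

In the conclusions of [We94], Weismantel asks for complete descriptions when two ranges of heavy weights are combined. The next theorem covers the union $(b/3,b]$ of the ranges of $P^1$ and $P^2$. A *general reduction inequality* is defined as in Definition 2.2, except that $s_0$ need not be a dummy. As before, $T$ may be empty.

**Theorem 4.1.** Suppose that all weights are integers in $[1,b]$ and that no three heavy items fit together. Then $P$ is completely described by (3), the knapsack inequality and the general reduction inequalities.

**Proof.** The proofs of Proposition 2.3 and Lemma 3.1 apply unchanged. The proof of Lemma 3.2 yields a general reduction inequality for every nested set that contains a short pair, whether or not its pairs fit into the knapsack. Hence every facet with a negative coefficient or with $T\ne\emptyset$ is induced by a listed inequality, as in the proof of Theorem 2.4.

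The remaining facets involve only heavy items. It therefore suffices to show that the restriction $y$ to $H$ of any solution of the system is a convex combination of pairs of weight at most $b$.

We have $y\in Q$. The polytope $Q$ is itself of type $P^2$: take all weights equal to 2 and capacity 4, and keep the numbering of $H$. By Lemma 3.1, $y$ is a convex combination of the incidence vectors of a nested set $E$ of pairs, with multipliers $\lambda_{ij}>0$.

Return to the original weights and take $T=\emptyset$, so that $R=b$. Consider
$$\sum_{(i,j)\in E}\lambda_{ij}\,(w_i+w_j-b)^+ .$$
If $E$ has no short pair, this sum equals $\sum_{i\in H}w_iy_i-b$. Otherwise it equals $\sum_{i\in H}c_iy_i-\phi(R)$ for the inequality given by Lemma 3.2. In both cases it is at most 0, so every pair of $E$ weighs at most $b$. ∎

## Conclusions

Nestedness does not depend on the set $T$. One decomposition of a point therefore serves for all $T$, and the intervals of Weismantel's recursion appear as the components of a union of gaps. Both lemmas rely on the heavy items occurring in pairs. The argument gives no description for instances in which three heavy items fit together.

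## Appendix

We restate the three families of [We94] and match them with Definition 2.2. Fix $T\subseteq N_1$ with $R>0$. Each inequality has the form
$$x(T)+\sum_{i\in H}c_ix_i\le|T|+f(R).$$
Here $f$ is continuous with $f(0)=0$, is constant on the intervals listed below, and has slope 1 elsewhere. Apart from the stated exceptions, $c_i=f(w_i)$.

**(a)** *Proposition 2.2 (i) of [We94].* The only interval is $[0,R]$.

**(b)** *Proposition 2.2 (ii) of [We94].* Choose $i_0\in H$ with $r=R-w_{i_0}>0$, and an integer $\psi$ with $0\le\psi\le r$ and $\psi<w_{i_0}$. The intervals are $[0,r]$ and $[R-\psi,R]$. The exception is $c_{i_0}=w_{i_0}-\psi=f(R-\psi)$.

**(c)** *Proposition 2.4 of [We94], with the coefficients given by the Recursion Principle.* Choose $i_0$ and $r$ as in (b), and heavy items $s_u,t_u$ with $w_{s_u}\le w_{t_u}$ for $u=1,\dots,k$. We put $s_0=1$, $t_0=i_0$ and $l_u=(R-w_{s_u}-w_{t_u})^+$, so that in our convention $l_0=r$. Weismantel's conditions then read
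$$w_{s_{u-1}}+l_{u-1}<w_{s_u},\qquad w_{t_u}+l_u<w_{t_{u-1}}\qquad(u=1,\dots,k). \tag{6}$$
Choose an integer $\mu$ with $0\le\mu\le\min\{l_k,\,w_{t_k}-w_{s_k}\}$. The intervals are
$$[w_{s_u},w_{s_u}+l_u]\ \ (0\le u\le k),\qquad [w_{t_u},w_{t_u}+l_u]\ \ (0\le u<k),\qquad [w_{t_k}+l_k-\mu,\ w_{t_k}+l_k].$$
The exception is $c_{t_k}=f(w_{t_k}+l_k-\mu)$.

For $k=0$, Definition 2.2 gives $Z=[0,r]\cup[R-\psi,R]$, where $r=R-w_m$ and $\psi=R-\tau$. The bounds on $\tau$ become $0\le\psi\le\min\{r,w_m\}$. This is (a) if $\psi=w_m$, and it is (b) with $i_0=m$ otherwise.

For $k\ge1$, Definition 2.2 is the case of (c) in which all $l_u>0$. Indeed, then $w_{s_u}+l_u=R-w_{t_u}$ and $w_{t_u}+l_u=R-w_{s_u}$. So both conditions in (6) say that $G_{u-1}$ lies strictly to the left of $G_u$, and they force every chosen element other than $s_0$ to be heavy. The substitution $\tau=R-w_{s_k}-\mu$ turns the bounds on $\mu$ into those on $\tau$, the union of the intervals into $Z$, and the exception into $c_m=\phi(\tau)$.

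Indices with $l_u=0$ give no further inequalities in (c). Their intervals are points, so these indices can be deleted. If $l_k=0$, then $\mu=0$ and no item is exceptional. The same inequality is then obtained with $\tau=w_{t_h}$, where $h$ is the last remaining index. This choice is admissible, because (6) gives $R-w_{t_h}<w_{s_k}\le w_{t_k}<w_{t_h}$.

Finally, Lemma 3.2 produces $s_u\ne t_u$ and an integer $\tau$, while the proof of Proposition 2.3 uses neither property. Theorem 2.4 therefore holds whether or not the Recursion Principle is read as requiring distinct items and an integer $\mu$.
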